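# Polynomial and exponential round bounds for blockwise coordinate descent in integer programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Blockwise coordinate descent solves an integer program by optimizing over given blocks of variables in a prescribed cyclic order. Jäger and Schöbel showed that it reaches an optimum on matroids when all pairs of variables are blocks. We ask when such a guarantee comes with a polynomial number of rounds.

For a separable convex function on any finite jump system, we prove that the method reaches an optimum after a number of rounds that is polynomial in the size of the cover and in the *logarithm* of the initial distance to an optimum. It suffices that any two variables share a block and that ties are broken towards the current solution. The bound holds for every order of the blocks and involves no function values or condition numbers.

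We then classify the bounded separable convex programs given by linear equations whose columns come from a fixed finite set. The blocks are all sets of a fixed size that is large enough to guarantee optimality. Either the equations split into independent cardinality constraints and every order is polynomial, or some order needs exponentially many rounds. The second case includes a single equation with coefficients 1 and 2. Exponentially slow orders also exist for binary programs with one cardinality constraint and an M-convex objective that couples only disjoint pairs of variables.

## 1 Introduction and Literature

Fixing most variables of a problem and re-optimizing the others is among the oldest ideas in optimization. Its continuous theory goes back to the 1950s and 1960s, see Warga [War63] and Tseng [Tse01]. For problems with a coupling equation, at least two variables must change together. Such methods were analyzed by Beck [Bec14], Necoara, Nesterov and Glineur [NNG17], and Cristofari [Cri19]. Their rates depend on smoothness or curvature constants of the objective. Sun and Ye [SY21] showed for quadratic functions that a cyclic order can lose a factor of order $n^2$ against a random one.

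In discrete optimization the same scheme underlies Cooper's method [Coo64], Lloyd's algorithm [Llo82], and the eigenmodel for transportation planning [Sch17]. Jäger and Schöbel [JS18] studied it for general integer programs. They gave conditions for finite termination and proved that the two-element blocks lead to a global optimum on matroids. They did not bound the number of rounds, and they asked how the subproblems should be chosen, naming all sets of equal size as one candidate.

Polynomial bounds are known for algorithms that select their steps adaptively. Hemmecke, Onn and Weismantel [HOW11] obtain one by always taking a best Graver step, see also [DHL15]. For separable convex functions on polymatroids, Hochbaum [Hoc94] uses scaling. On the more general jump systems of Bouchet and Cunningham [BC95], Ando, Fujishige and Naitoh [AFN95] gave a pseudopolynomial greedy algorithm, and Shioura and Tanaka [ST07] a polynomial algorithm based on domain reduction. These arguments do not apply to a prescribed order. A good step may exist at every moment and still be unavailable whenever its block has its turn.

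For arbitrary improving steps, the standard tool is to replace costs by their ranks, as in Ieong et al. [IMN+05] and Ackermann, Röglin and Vöcking [ARV08]. This is polynomial on matroids but only pseudopolynomial when the variables have large ranges. On the negative side, Avis and Friedmann [AF17] proved an exponential bound for a round-robin simplex rule. Michel and Scott [MS24, Lemma 3.3 and Theorem 3.4] showed that, for a linear function of binary variables, improving sequences have quadratic length if two variables may flip at once and can have exponential length if three may. Their long sequences ignore better moves, even within the flipped triple. Blockwise coordinate descent solves every subproblem optimally in every round.

This paper proves the following.

- On a finite jump system with a separable convex objective, **every order** needs only polynomially many rounds, provided that any two variables share a block and ties are broken towards the current solution (Theorem 9).
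- For linear equations with columns from a fixed finite set, and all blocks of a fixed size that guarantees optimality, we determine exactly when every order is polynomial. In all other cases **some order** needs $2^{\Omega(n)}$ rounds on a binary program with a linear objective (Theorem 13).
- Separability in Theorem 9 cannot be weakened to M-convexity (Theorem 15).

The lower bounds use orders constructed for the purpose, but they do not depend on tie-breaking. From the upper bound we also obtain a linear rate without a condition number for separable strictly convex functions on integral base polytopes (Corollary 16).

## 2 Problem definition

Let $n\ge 2$. We study programs

$$(P)\qquad \min\{f(x): x\in\mathfrak X\}$$

with a finite, nonempty feasible set $\mathfrak X\subseteq\mathbb Z^n$. We write $\|\cdot\|$ for the $\ell_1$-norm and $\|\cdot\|_2$ for the Euclidean norm. The $\ell_1$-distance from $x$ to the set of optimal solutions is denoted by $D(x)$.

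Let $\mathfrak J=\{I_1,\dots,I_p\}$ be a cover of $\{1,\dots,n\}$ by *blocks*, and let $N:=\sum_j|I_j|$ be its size. For a block $I$ and $x\in\mathfrak X$, the corresponding subproblem is

$$(P_I(x))\qquad \min\{f(y): y\in\mathfrak X,\ y_i=x_i\text{ for all }i\notin I\}.$$

---

**Algorithm Blockwise Coordinate Descent (BCD)**

**Input:** Problem $P$, blocks $I_1,\dots,I_p$, a solution $x^{(0)}\in\mathfrak X$.

Set $t:=0$.

**Repeat**

  **For** $j:=1$ to $p$ **do**

   1. Let $x^{(t+1)}$ be an optimal solution of $P_{I_j}(x^{(t)})$ with smallest $\ell_1$-distance to $x^{(t)}$.

   2. Set $t:=t+1$.

**Until** the For-loop has not improved the objective value.

---

This is the algorithm of [JS18] together with a rule for ties. One pass through all blocks is a *round*. A solution is *blockwise optimal* if no subproblem improves it. We call the cover *exact* for $P$ if every blockwise optimal solution is optimal. The cover consisting of all $k$-element sets is denoted by $\mathfrak J_k$.

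A function $f(x)=\sum_i f_i(x_i)$ is *separable convex* if for every $i$ the *marginals*

$$\partial f_i(s):=f_i(s+1)-f_i(s),\qquad s\in\mathbb Z,$$

are nondecreasing in $s$. It is *strictly convex* if they are strictly increasing. For $x,y\in\mathbb Z^n$ let $[x,y]$ be the smallest box of integer points containing $x$ and $y$. The *marginals in* $[x,y]$ are the numbers $\partial f_i(s)$ with $\min\{x_i,y_i\}\le s<\max\{x_i,y_i\}$.

**Definition 1** ([BC95]). *The set $\mathfrak X$ is a* jump system *if for all $x,y\in\mathfrak X$ and every $i$ with $x_i\ne y_i$ there is a point*

$$z\in\mathfrak X\cap[x,y]\quad\text{with}\quad z_i\ne x_i\ \text{ and }\ \|z-x\|\le 2. \tag{J}$$

Examples are the independent sets and the bases of a matroid, delta-matroids, the integer points of integral polymatroids and base polytopes, and the degree sequences of the subgraphs of a graph [BC95]. Jump systems are preserved by products, by nonempty intersections with boxes, by translations, and by reflections of coordinates. In particular, the feasible set of every subproblem is again a jump system. Translations and reflections also preserve separable convexity, and we use them freely to normalize.

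## 3 A polynomial bound for jump systems

In this section $\mathfrak X$ is a finite jump system and $f$ is separable convex. We measure progress by an integer $\Gamma(x)$ that depends only on signs and comparisons of marginals. We show that the squared lengths of all future steps sum to $O(n^2\Gamma^2)$, whereas each round travels a distance of at least $\Gamma/n^2$. Hence $\Gamma$ must soon be halved.

### 3.1 Local optimality

We begin with two standard facts and include their short proofs. Arguments of the first kind appear in [Lov97].

**Lemma 2.** *Let $x,y\in\mathfrak X$ and let $w\in[x,y]$ be a point that need not be feasible. Then there is $z\in\mathfrak X\cap[w,y]$ with $\|z-w\|\le\|w-x\|$.*

*Proof.* We may assume $x\le w\le y$. Start with $z=x$. While $z_i<w_i$ for some $i$, replace $z$ by the point that (J) provides for $z$, $y$ and $i$. No coordinate ever decreases. Each replacement moves $z$ by at most 2 and reduces $\sum_i\max\{0,w_i-z_i\}$ by at least 1. At the end $w\le z\le y$ and $\|z-x\|\le 2\|w-x\|$. Since $\|z-w\|=\|z-x\|-\|w-x\|$, the claim follows. □

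We say that $z$ is obtained by *walking from $x$ towards $y$ with target $w$*. A *neighbor* of $x$ is a feasible point at distance 1 or 2 from $x$.

**Lemma 3** ([AFN95]). *If no neighbor of $x\in\mathfrak X$ is better than $x$, then $x$ is optimal.*

*Proof.* Suppose otherwise, and let $y$ be a better solution closest to $x$. We may assume $x\le y$. Let $\alpha$ and $\beta$ be the smallest and the largest marginal in $[x,y]$. The marginals in this box sum to $f(y)-f(x)$, so $\alpha<0$.

By convexity, $\alpha=\partial f_i(x_i)$ for some $i$ with $x_i<y_i$. Apply (J) to $x,y,i$. For the resulting point $z$, the nonnegative number $f(z)-f(x)$ is $\alpha$ plus at most one further marginal in the box. Therefore $\alpha+\beta\ge0$ and $\beta>0$.

Likewise, $\beta=\partial f_j(y_j-1)$ for some $j$ with $x_j<y_j$. Applying (J) to $y,x,j$ gives $z'$ with $f(y)-f(z')\ge\min\{\beta,\alpha+\beta\}\ge0$. Thus $z'$ is better than $x$ and closer to $x$ than $y$ is, a contradiction. □

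The proof needs convexity only on a box containing $\mathfrak X$. Note also that Lemma 3 characterizes jump systems. If (J) fails for $x,y,i$, then the lemma fails at $x$ for the function $z\mapsto-\operatorname{sign}(y_i-x_i)\,z_i+3\min_{w\in[x,y]}\|z-w\|$.

### 3.2 Threshold functions

On base polytopes, minimizers of separable convex functions are known to be determined by comparisons of marginals [Fuj80, Fuj05]. We use a signed version of this principle. For $\theta>0$ put

$$\chi_\theta(a):=\begin{cases}1&\text{if }a\ge\theta,\\ -1&\text{if }a\le-\theta,\\ 0&\text{otherwise.}\end{cases}$$

The *threshold function* $f^\theta=\sum_if_i^\theta$ is defined by $f^\theta_i(0)=0$ and $\partial f^\theta_i(s)=\chi_\theta(\partial f_i(s))$. It is integer-valued and separable convex, and $|f^\theta(x)-f^\theta(y)|\le\|x-y\|$. Since $\chi_\theta$ is odd, the construction commutes with translations and reflections up to an additive constant.

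We write $x\to y$ if $x,y\in\mathfrak X$ and $y$ is the only minimizer of $f$ on $\mathfrak X\cap[x,y]$. All points of this box other than $y$ are closer to $x$ than $y$ is. Hence the rule for ties ensures $x^{(t)}\to x^{(t+1)}$ throughout Algorithm BCD.

**Lemma 4.**

(i) *A minimizer of $f$ on a jump system minimizes every $f^\theta$ on that jump system. In particular, $x\to y$ implies $f^\theta(y)\le f^\theta(x)$.*

(ii) *If $x\to y$, there is a set $\Theta$ of at most $2n$ positive numbers with*
$$\sum_{\theta\in\Theta}\big(f^\theta(x)-f^\theta(y)\big)\ge\tfrac12\|x-y\|.$$

(iii) *Let $f$ be strictly convex and $x\to y$. If a finite set $\Theta\subseteq(0,\infty)$ contains the absolute values of all nonzero marginals in $[x,y]$, then*
$$\sum_{\theta\in\Theta}\big(f^\theta(x)-f^\theta(y)\big)\ge\tfrac14\|x-y\|_2^2 .$$

*Proof.* For real numbers $a,b$ we have

$$a+b\ge0\ \Longrightarrow\ \chi_\theta(a)+\chi_\theta(b)\ge0\quad\text{for all }\theta>0, \tag{1}$$

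$$a+b>0\ \Longrightarrow\ \chi_\theta(a)+\chi_\theta(b)\ge1\quad\text{for }\theta=\max\{a,b\}. \tag{2}$$

The first implication holds because $\chi_\theta$ is odd and nondecreasing. The second holds because $\min\{a,b\}>-\max\{a,b\}$.

If $z$ is a neighbor of $y$, then

$$f(z)-f(y)=a+b\quad\text{and}\quad f^\theta(z)-f^\theta(y)=\chi_\theta(a)+\chi_\theta(b),$$

where $a$ and $b$ are, up to sign, the marginals in $[y,z]$. Here $b=0$ if $\|z-y\|=1$. By (1), a minimizer of $f$ has no neighbor with a smaller value of $f^\theta$. Lemma 3 gives (i).

For the other statements assume $y=0\le x$, and work in the jump system $\mathfrak X\cap[0,x]$. For (ii), let $\Theta$ consist of the absolute values of the nonzero numbers among $\partial f_i(0)$ and $\partial f_i(1)$, $i=1,\dots,n$. In both (ii) and (iii), put $g:=\sum_{\theta\in\Theta}f^\theta$. Every neighbor $z$ of $0$ satisfies $f(z)>f(0)$, so (1) and (2) give

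$$g(z)\ge g(0)+1. \tag{3}$$

Consequently no neighbor improves $0$ with respect to the separable convex function $g(z)-\frac12\sum_i z_i$. Lemma 3 gives (ii).

Under the assumptions of (iii), let $a<a'$ be consecutive marginals of some $f_i$ in $[0,x]$. Applying (1) and (2) to $a'$ and $-a$ shows that the corresponding marginals of $g$ increase by at least 1. Consecutive marginals of $s\mapsto s^2/4$ increase by $1/2$. Hence $g(z)-\frac14\|z\|_2^2$ is separable convex on $[0,x]$. Neighbors of $0$ satisfy $\|z\|_2^2\le4$, so (3) and Lemma 3 give (iii). □

**Definition 5.** *The* deficiency *of $x\in\mathfrak X$ is*

$$\Gamma(x):=\max_{\theta>0}\Big(f^\theta(x)-\min_{z\in\mathfrak X}f^\theta(z)\Big).$$

**Lemma 6.** *The deficiency is a nonnegative integer with $\Gamma(x)\le D(x)\le4n\,\Gamma(x)$. If $x\to y$, then $\Gamma(y)\le\Gamma(x)$.*

*Proof.* Let $x^*$ be an optimal solution closest to $x$. By Lemma 4(i), $\Gamma(x)$ is the largest of the integers $f^\theta(x)-f^\theta(x^*)$, all of which lie between $0$ and $D(x)$. Since $x\to x^*$, Lemma 4(ii) gives $D(x)/2\le2n\,\Gamma(x)$. The last statement follows from Lemma 4(i). □

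### 3.3 Step lengths

Summing the threshold functions over all absolute values of marginals amounts to replacing the marginals by their ranks, as in [IMN+05, ARV08]. Two further observations remove the pseudopolynomial dependence. Only the marginals within distance $O(n\Gamma)$ need to be ranked, and by Lemma 4(iii) the resulting function drops quadratically in the step length.

**Lemma 7.** *If $x^0\to x^1\to\dots\to x^T$, then*

$$\sum_{t=1}^T\|x^t-x^{t-1}\|_2^2\le32\,n^2\,\Gamma(x^0)^2 .$$

*Proof.* Put $\Gamma_0:=\Gamma(x^0)$ and consider

$$\tilde f(x):=f(x)+\eta\big(\|x-x^0\|_2^2+\xi^\top x\big).$$

Choose $\eta>0$ so small that, for every $\xi\in(-1,1)^n$, all strict inequalities between values of $f$ on $\mathfrak X$ remain valid for $\tilde f$. Then choose $\xi\in(-1,1)^n$ outside finitely many hyperplanes so that $\tilde f$ is injective on $\mathfrak X$. The function $\tilde f$ is strictly convex and has a unique minimizer $\tilde x$ on $\mathfrak X$. The relations $x^{t-1}\to x^t$ also hold for $\tilde f$. Let $\tilde\Gamma$ denote the deficiency for $\tilde f$.

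We have $\partial\tilde f_i(s)>\partial f_i(s)$ for $s\ge x^0_i$, and $\partial\tilde f_i(s)<\partial f_i(s)$ for $s<x^0_i$. Since $\chi_\theta$ is nondecreasing, $\tilde f^\theta-f^\theta$ attains its minimum at $x^0$. For all $z\in\mathfrak X$ and $\theta>0$ this gives

$$\tilde f^\theta(x^0)-\tilde f^\theta(z)\le f^\theta(x^0)-f^\theta(z)\le\Gamma_0. \tag{4}$$

Thus $\tilde\Gamma(x^0)\le\Gamma_0$. Lemma 6, applied to $\tilde f$, now yields

$$\|x^t-\tilde x\|\le4n\,\tilde\Gamma(x^t)\le4n\,\Gamma_0\quad\text{for all }t.$$

The whole sequence therefore lies in a box with side length $8n\Gamma_0$. Let $\Theta$ be the set of absolute values of the nonzero marginals of $\tilde f$ in this box, so that $|\Theta|\le8n^2\Gamma_0$. Summing Lemma 4(iii) over all steps and using (4), we obtain

$$\frac14\sum_{t=1}^T\|x^t-x^{t-1}\|_2^2\le\sum_{\theta\in\Theta}\big(\tilde f^\theta(x^0)-\tilde f^\theta(x^T)\big)\le8n^2\Gamma_0^2.\qquad\square$$

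The next lemma is related to the proximity theorems used in scaling algorithms [Hoc94, MMS02]. It allows optimality to hold at a different point for each pair of variables, which is what a round provides.

**Lemma 8.** *Let $x\in\mathfrak X$ and $\delta\ge0$. Suppose that for all $i\ne j$ there is $x'\in\mathfrak X$ with $\|x'-x\|\le\delta$ that cannot be improved by changing only the variables $i$ and $j$. Then $\Gamma(x)\le n(n-1)\delta$.*

*Proof.* Suppose that $\Gamma:=\Gamma(x)>n(n-1)\delta$. Let $y$ be optimal and choose $\theta$ with $f^\theta(x)-f^\theta(y)=\Gamma$. Normalize so that $x=0\le y$. For each coordinate $l$ put

$$u_l:=\big|\{0\le s<y_l:\partial f_l(s)\le-\theta\}\big|,\qquad v_l:=\big|\{0\le s<y_l:\partial f_l(s)<\theta\}\big|.$$

Then $0\le u\le v\le y$ and $\Gamma=\|u\|-\|y-v\|$.

*Step 1: A feasible point below $v$.* Walking from $y$ towards $0$ with target $v$ gives $w\in\mathfrak X\cap[0,v]$ with $\|v-w\|\le\|y-v\|$. Hence

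$$\sum_l\min\{u_l,w_l\}\ge\|u\|-\|v-w\|\ge\Gamma .$$

Choose $i$ with $\mu:=\min\{u_i,w_i\}\ge\Gamma/n$. Then $\mu>(n-1)\delta$.

*Step 2: Reduction to two coordinates.* Walk from $0$ towards $w$ with target $\mu e_i$, where $e_i$ is the $i$-th unit vector. This gives $w'\in\mathfrak X\cap[0,w]$ with $w'_i\ge\mu$ and $\sum_{l\ne i}w'_l\le\mu$. Choose $j\ne i$ with $w'_j$ largest, so that

$$\sum_{l\ne i,j}w'_l\le\mu-\frac{\mu}{n-1}.$$

Now walk from $w'$ towards $0$ with target $w'_ie_i+w'_je_j$. We obtain $z\in\mathfrak X\cap[0,v]$ that vanishes outside $\{i,j\}$ and satisfies $z_i\ge\mu/(n-1)>\delta$.

*Step 3: Transfer to $x'$.* Let $x'$ be the point given for the pair $i,j$, so $\|x'\|\le\delta$. Define a target $r\in[z,x']$ by

$$r_i:=z_i,\qquad r_j:=\begin{cases}z_j&\text{if }z_j>\max\{0,x'_j\},\\ x'_j&\text{otherwise,}\end{cases}\qquad r_l:=x'_l\ \ (l\ne i,j).$$

For every $l\ne i$ we have $|r_l-z_l|\le|x'_l|$, and therefore $\|r-z\|\le\delta-|x'_i|$. Walking from $z$ towards $x'$ with target $r$ gives $z'\in\mathfrak X\cap[r,x']$ with

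$$z'_i\ge z_i-\delta+|x'_i|>x'_i .$$

The point $z'$ satisfies $z'\ge x'$ and agrees with $x'$ outside $\{i,j\}$. Whenever $z'_l>x'_l$, we have $z'_l\le z_l\le v_l$ and $v_l\ge1$. By convexity, every marginal in $[x',z']$ is thus smaller than $\theta$. Moreover, $x'_i\le\delta<u_i$ implies $\partial f_i(x'_i)\le-\theta$.

Apply (J) to $x',z',i$. The resulting feasible point differs from $x'$ only in the variables $i$ and $j$. The change in the objective is $\partial f_i(x'_i)$ plus at most one further marginal in $[x',z']$. This is negative, contrary to the choice of $x'$. □

### 3.4 The number of rounds

**Theorem 9.** *Let $\mathfrak X$ be a finite jump system, let $f$ be separable convex, and let any two variables lie in a common block. Put $R:=128\,n^6N$. For every order of the blocks, Algorithm BCD reaches an optimal solution within*

$$R\,\big\lceil\log_2\big(D(x^{(0)})+1\big)\big\rceil$$

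*rounds. For every integer $\tau\ge0$, the solution $x$ after $\tau R$ rounds satisfies*

$$D(x)\le4n\,2^{-\tau}D(x^{(0)}). \tag{5}$$

*Both statements remain valid if the order changes from round to round.*

*Proof.* Consider a round that starts at $x$, and let $\delta$ be the sum of the $\ell_1$-lengths of its steps. For each pair of variables, the solution obtained after a block containing this pair can serve as $x'$ in Lemma 8. Hence $\delta\ge\Gamma(x)/n^2$.

In a round without improvement we have $\delta=0$, so the algorithm stops only at an optimal solution. We regard the sequence as constant from then on.

The number $\delta$ is a sum of at most $N$ absolute changes of single variables. By the Cauchy–Schwarz inequality, the squared Euclidean step lengths of the round sum to at least

$$\frac{\delta^2}{N}\ge\frac{\Gamma(x)^2}{n^4N}.$$

Let $\Gamma_0>0$ be the deficiency at the start of some round, and suppose that it still exceeds $\Gamma_0/2$ after $R$ rounds. By Lemma 6 it exceeds $\Gamma_0/2$ at the start of each of these rounds. Their squared step lengths then sum to more than

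$$R\cdot\frac{\Gamma_0^2}{4n^4N}=32n^2\Gamma_0^2,$$

contradicting Lemma 7.

After $\tau R$ rounds we therefore have $\Gamma(x)\le2^{-\tau}\Gamma(x^{(0)})\le2^{-\tau}D(x^{(0)})$. Lemma 6 gives (5). Once $2^\tau>D(x^{(0)})$, the integer $\Gamma(x)$ is zero and $x$ is optimal. □

We have not optimized the power of $n$. The logarithm, however, is needed.

**Example 10.** Minimize $x_1^2+x_2^2+x_3^2$ subject to $x_1+x_2+x_3=0$ in a sufficiently large box, using the order $\{1,2\},\{2,3\},\{1,3\}$. From $(2a,-a,-a)$ with $a=2^h$, the algorithm moves to $(a/2,a/2,-a)$, then to $(a/2,-a/4,-a/4)$, and so on. Each of the first $h$ iterations exactly halves the distance to the optimum.

## 4 Exponential lower bounds

We now show that an exact cover alone does not ensure a polynomial number of rounds. Both constructions store a binary counter that travels through $k+1$ disjoint sets of variables in every round. Each block that could disturb the counter is scheduled while the counter is elsewhere. Every movement must strictly improve the objective, so the decrements of the counter have to pay for its transport.

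### 4.1 A travelling counter

Fix $k\ge2$ and $m\ge1$, and read the index $r$ modulo $k+1$. We introduce

- *cells* $C(r,i,v)$ for $0\le i<m$ and a digit $v\in\{0,1\}$, and
- *states* $Q(r,i,\beta)$ for $0\le i\le m$ and a borrow $\beta\in\{0,1\}$.

Their costs are

$$c(C(r,i,v)):=15m\,2^iv,\qquad c(Q(r,i,\beta)):=-15m\,2^i\beta-15i .$$

The states $Q(r,m,0)$ and $Q(r+1,0,1)$ have the same cost, and we identify them.

For $0\le i<m$, *layer* $(r,i)$ consists of four *instructions*, one for each pair $(\beta,v)$. Define $v',\beta'\in\{0,1\}$ by $v-\beta=v'-2\beta'$. The instruction is $(Q,C)\Rightarrow(Q',C')$ with

$$Q=Q(r,i,\beta),\quad C=C(r,i,v),\quad Q'=Q(r,i+1,\beta'),\quad C'=C(r+1,i,v').$$

It is *applicable* if $Q$ and $C$ are occupied. Executing it vacates $Q,C$ and occupies $Q',C'$. The costs satisfy

$$c(Q)+c(C)-c(Q')-c(C')=15. \tag{6}$$

For $0\le z<2^m$ with binary digits $z_0,\dots,z_{m-1}$, *checkpoint* $(r,z)$ is the configuration in which exactly $Q(r,0,1)$ and the cells $C(r,i,z_i)$ are occupied. Starting there, each of the layers $(r,0),\dots,(r,m-1)$ in turn has exactly one applicable instruction. These instructions perform binary subtraction of 1. For $z\ge1$ they lead to checkpoint $(r+1,z-1)$.

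**Definition 11.** *A binary program* implements the counter with blocks of size $\kappa$ *if the following hold.*

(a) *Its constraints are $\sum_ia_ix_i=b$, and some linear functional is positive on all columns $a_i$.*

(b) *States and cells correspond to disjoint sets of variables. A configuration is represented by setting the variables of its occupied states and cells to 1 and all other variables to 0. Checkpoint $(0,2^m-1)$ is feasible.*

(c) *Each layer has a list of* working blocks *of size $\kappa$, and no block appears twice in these lists. From any configuration in which the counter reaches a layer, solving the subproblems of its list in order executes the applicable instruction and lowers the objective. All these subproblems have unique optimal solutions.*

**Lemma 12.** *Suppose that a program implements the counter with blocks of size $\kappa\le k$. Extend it by at least $k-\kappa$ dummy variables, each with a column already in use and a sufficiently large linear cost. Then, for some order of $\mathfrak J_k$ and some initial solution, the first $\lfloor(2^m-1)/(k+1)\rfloor$ rounds all improve the objective. Every subproblem in these rounds has a unique optimal solution.*

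*Proof.* Let the cost of each dummy variable exceed the range of the original objective over all binary vectors. Start at checkpoint $(0,2^m-1)$ with all dummy variables equal to zero. No subproblem will then set one of them to 1. Adding $k-\kappa$ fixed dummy variables to each working block gives distinct members of $\mathfrak J_k$ that behave as before. Call the remaining members of $\mathfrak J_k$ *idle*.

Let $Z_r$ be the set of variables of $Q(r,0,1)$ and of the cells $C(r,\cdot,\cdot)$. The sets $Z_0,\dots,Z_k$ are disjoint, so each idle block is disjoint from some $Z_r$. Assign it to one such $r$. For $r=0,\dots,k$, the order lists first the idle blocks assigned to $r$ and then the working blocks of the layers $(r,0),\dots,(r,m-1)$.

At a checkpoint $(r,z)$, all variables with value 1 lie in $Z_r$. An idle block assigned to $r$ therefore contains only zeros. By (a), its subproblem has no other feasible solution. If $z\ge1$, the subsequent working blocks lead to checkpoint $(r+1,z-1)$ by (c). Each round thus subtracts $k+1$ from the counter as long as its value is at least $k+1$. □

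### 4.2 Linear equations with a fixed set of columns

For a finite set $A\subseteq\mathbb Z^d$, let $\mathcal P(A)$ be the class of feasible programs

$$\min\Big\{f(x):\sum_{i=1}^na_ix_i=b,\ \ l\le x\le u,\ \ x\in\mathbb Z^n\Big\}$$

with columns $a_i\in A$, finite bounds, and a separable convex objective. We call $k$ *exact for $A$* if $\mathfrak J_k$ is exact for every program in $\mathcal P(A)$ with $n\ge k$.

All sufficiently large $k$ have this property. Indeed, a feasible solution that is not optimal can be improved by adding an element of the Graver basis of the constraint matrix [MSW04]. Such an element has $\ell_1$-norm at most $(2d\Delta+1)^d$, where $\Delta$ is the largest absolute entry of the matrix [EHK18].

We call $A$ *independent up to sign* if deleting $0$ and keeping only one vector of each pair $a,-a$ leaves a linearly independent set.

**Theorem 13.** *Fix a finite set $A\subseteq\mathbb Z^d$ and a number $k\ge2$ that is exact for $A$.*

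(i) *If $A$ is independent up to sign, then for every program in $\mathcal P(A)$ with $n\ge k$ and every order of $\mathfrak J_k$, Algorithm BCD reaches an optimum within $O\big(n^{k+6}\log(\|u-l\|+2)\big)$ rounds.*

(ii) *Otherwise, for all sufficiently large $n$, there are a program in $\mathcal P(A)$, an initial solution and an order of $\mathfrak J_k$ for which Algorithm BCD needs $2^{\Omega(n)}$ rounds. The program has $n$ binary variables and a linear objective with integer coefficients of $O(n)$ bits. The bound holds for every rule for ties.*

*Proof.* In case (i), group the variables with nonzero columns according to their column up to sign. The constraints amount to one equation $\sum\pm x_i=\text{const}$ for each group. Up to reflections, the feasible set is a product of intervals and of sets defined by bounds and one cardinality constraint. It is thus a jump system. Since $N=k\binom nk\le n^k$, Theorem 9 applies.

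We turn to case (ii).

*The columns.* Take a minimal linearly dependent set of nonzero vectors of $A$ that are distinct up to sign. After choosing signs, we obtain $u_0,\dots,u_e\in A\cup(-A)$ with

$$\lambda_0u_0=\lambda_1u_1+\dots+\lambda_eu_e. \tag{7}$$

Here the $\lambda_j$ are positive integers with greatest common divisor 1, and we number the vectors so that $\lambda_0$ is smallest. The vectors $u_1,\dots,u_e$ are independent, and every integer relation among $u_0,\dots,u_e$ is an integer multiple of (7). A linear functional with value 1 on $u_1,\dots,u_e$ is also positive on $u_0$. Furthermore,

$$\lambda_1+\dots+\lambda_e\ge2, \tag{8}$$

since otherwise $u_0=u_1$.

We may use the $u_j$ as columns. Replacing a binary variable $x_i$ by $1-x_i$ reverses the sign of its column and does not affect the algorithm.

Put $\kappa:=\lambda_0+\dots+\lambda_e$. The binary program with $\lambda_j$ variables of column $u_j$ for each $j$ and right-hand side $\lambda_0u_0$ has exactly two feasible solutions. They differ in all $\kappa$ variables, so exactness forces $k\ge\kappa$. It remains to implement the counter with blocks of size $\kappa$.

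*The variables.* A cell is one variable with column $u_1$. A *heavy bundle* consists of $\lambda_0$ variables with column $u_0$. A *light bundle* consists of $\lambda_1-1$ variables with column $u_1$ and $\lambda_j$ variables with column $u_j$ for each $j\ge2$. It is nonempty by (8). A bundle is *occupied* if all its variables are 1 and *empty* if all are 0.

Each state is a heavy bundle. Consider an instruction $(Q,C)\Rightarrow(Q',C')$ with $C=C(r,i,v)$, and put $\bar C:=C(r,i,1-v)$. For this instruction we introduce two light bundles $L_1,L_2$ and one heavy bundle $H$ with costs

$$c(L_1):=c(Q)-c(\bar C)-1,\qquad c(H):=c(Q)-2,\qquad c(L_2):=c(Q)-c(C')-3 .$$

We then add one large constant to the costs of all bundles, including the states, and split the cost of each bundle equally among its variables. The constant is chosen so that each variable of a light bundle costs more than any cell. The right-hand side is determined by checkpoint $(0,2^m-1)$.

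*The working blocks.* The list of a layer treats its four instructions one after another. Each instruction contributes four blocks, consisting of the variables in the following exchanges:

$$Q\Rightarrow L_1+\bar C,\qquad L_1+\bar C\Rightarrow H,\qquad H\Rightarrow L_2+C',\qquad L_2+C\Rightarrow Q'. \tag{9}$$

All these blocks are distinct and have size $\kappa$. Each exchange preserves the equations by (7). The added constant cancels, and by (6) the four exchanges lower the objective by $1,1,1$ and $12$.

Each block consists of a heavy bundle, a light bundle and a cell, and has $\lambda_j$ variables with column $u_j$. Count its ones for each of the columns $u_0,\dots,u_e$. In the subproblem, this count vector can change only by an integer multiple of $(-\lambda_0,\lambda_1,\dots,\lambda_e)$. Hence it can change only between $(\lambda_0,0,\dots,0)$ and $(0,\lambda_1,\dots,\lambda_e)$. We need two consequences.

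1. If the block is on one side of its exchange, then the two sides are its only feasible assignments. The right side is the unique optimum.
2. Suppose that both bundles are empty, or that the heavy bundle and the cell are occupied and the light bundle is empty. By (8) the count vector is fixed. The cell is strictly the cheapest variable with column $u_1$ in the block, so the current assignment is the unique optimum.

If an instruction is applicable, then $Q$ and $C$ are occupied, while $\bar C$, $C'$ and all other bundles are empty. By statement 1, its four blocks perform the exchanges (9). Together they execute the instruction.

If an instruction is not applicable when its turn comes, then exactly one state is occupied and all other bundles are empty. If $Q$ is occupied, then so is $\bar C$. Hence statement 2 applies to the first three blocks. The fourth block falls under statement 2 as well, unless $Q'$ is occupied and $C$ is empty. In that case it is already on the right side of its exchange. So nothing changes, and Definition 11 is satisfied.

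*The size.* For fixed $A$ and $k$, the construction has $O(m)$ variables. After clearing denominators, all costs can be taken to have $O(m)$ bits. Choose $m=\Theta(n)$, fill up to $n$ variables with dummy variables, and apply Lemma 12. □

**Example 14.** For $A=\{1,2\}$, the number $k=3$ is exact. Indeed, a nonempty zero-sum multiset with entries $\pm1,\pm2$ contains two opposite entries or one of $\pm\{2,-1,-1\}$, so all Graver elements have norm at most 3. Thus, on programs

$$\min\{c^\top x:a^\top x=b,\ x\in\{0,1\}^n\},\qquad a\in\{1,2\}^n,$$

cyclic optimization over all triples always finds an optimum, but may need $2^{\Omega(n)}$ rounds.

The delay is caused by the order. The difference to an optimal solution splits into at most $n$ Graver elements with disjoint supports, so a best triple removes at least a $1/n$ fraction of the optimality gap. Always choosing a best triple solves the same instances in $O(n^2)$ iterations, as in [HOW11].

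Theorem 13(ii) also applies with $k=3$ to $A=\{(1,-1,0),(0,1,-1),(1,0,-1)\}$. These programs are minimum cost flow problems on three nodes with parallel arcs, where every cycle has at most three arcs. Total unimodularity therefore does not help.

### 4.3 Non-separable objective functions

We next keep the feasible set a jump system and relax separability. Consider

$$\min\Big\{c^\top x+\sum_{\{i,j\}\in M}K_{ij}x_ix_j:\ \sum_ix_i=b,\ x\in\{0,1\}^n\Big\}, \tag{10}$$

where $M$ is a set of disjoint pairs and $K_{ij}\ge0$. For binary variables, $x_ix_j=\max\{0,x_i+x_j-1\}$. The objective is therefore laminar convex, and its restriction to the feasible set is M-convex [Mur03, Section 6.3]. A point minimizes an M-convex function if no step $e_i-e_j$ improves it [Mur03, Theorem 6.26]. Hence $\mathfrak J_k$ is exact for (10) whenever $2\le k\le n$.

**Theorem 15.** *Fix $k\ge2$. For all sufficiently large $n$, there are a program (10) with $n$ variables and integer coefficients of $O(n)$ bits, an initial solution and an order of $\mathfrak J_k$ for which Algorithm BCD needs $2^{\Omega(n)}$ rounds. The bound holds for every rule for ties.*

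*Proof.* We implement the counter with blocks of size 2. Each state and each cell is a single variable with the cost from Section 4.1, and $b=m+1$. We think of the ones as tokens. A block can change only if it contains exactly one token, which then takes the cheaper of the two positions.

*The variables.* Fix a layer $(r,i)$. Its *inputs* are the two states $Q(r,i,\cdot)$ and the two cells $C(r,i,\cdot)$. For each input $V$, put $V^0:=V$ and add copies $V^1,\dots,V^4$ with $c(V^h):=c(V)-h$.

Number the instructions of the layer by $h=1,\dots,4$, and let instruction $h$ be $(Q,C)\Rightarrow(Q',C')$. Name the two pairs $(Q^h,Q')$ and $(C^h,C')$ as $(S,S')$ and $(T,T')$ in such a way that

$$\Delta_S:=c(S)-c(S')\ \ge\ \Delta_T:=c(T)-c(T').$$

By (6), $\Delta_S+\Delta_T=15-2h\ge7$, so $\Delta_S\ge4$. Let $\bar S$ be the $h$-th copy of the other input of the same kind (state or cell) as $S$, and define $\bar T$ likewise. Put $K:=\max\{0,4-\Delta_T\}$. We add five variables with costs

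$$c(S_1):=c(S)-1,\qquad c(S_2):=c(S)-2-K,$$

$$c(T_1):=c(T)-1,\qquad c(T_2):=c(T)-2,\qquad c(T_3):=c(T)-3+K,$$

and the product terms

$$2\,x_{S_1}x_{\bar T}+2\,x_{T_1}x_{\bar S}+K\,x_{S_2}x_{T_2}.$$

Each variable occurs in at most one product, and the states and cells occur in none. The choice of $K$ gives $\Delta_S\ge K+3$ and $\Delta_T\ge4-K$, that is,

$$c(S_2)>c(S')\quad\text{and}\quad c(T_3)>c(T'). \tag{11}$$

*The working blocks.* For $h=1,\dots,4$, the list of the layer contains the four blocks $\{V^{h-1},V^h\}$, followed by

$$\{S,S_1\},\ \{T,T_1\},\ \{T_1,T_2\},\ \{S_1,S_2\},\ \{T_2,T_3\},\ \{S_2,S'\},\ \{T_3,T'\}. \tag{12}$$

All these blocks are distinct. At the start of the layer, one input state and one input cell hold tokens. Up to and including the applicable instruction, the blocks $\{V^{h-1},V^h\}$ move both tokens to the $h$-th copies, each move gaining 1.

Suppose that instruction $h$ precedes the applicable one. If $S$ is occupied, then so is $\bar T$, and moving the token from $S$ to $S_1$ would raise the objective by 1. The same holds for $T$. The other blocks in (12) contain no token, so (12) changes nothing.

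If instruction $h$ is the applicable one, then $S$ and $T$ are occupied, while $\bar S$ and $\bar T$ are empty. In each of the first five blocks of (12), the token moves to the second position and gains exactly 1. In particular, the move from $S_1$ to $S_2$ saves $K+1$ in linear cost and activates the product term $K$. The move from $T_2$ to $T_3$ adds $K-1$ in linear cost and removes that term. By (11), the last two blocks move the tokens to $S'$ and $T'$. This executes the instruction.

For the later instructions of the layer, only the last two blocks of (12) can contain a token, namely at $S'$ or $T'$. By (11) it stays there.

All comparisons above are strict, so Definition 11 is satisfied. For fixed $k$, the construction has $O(m)$ variables and coefficients of $O(m)$ bits. Lemma 12 with $m=\Theta(n)$ completes the proof. □

## 5 Relation to the continuous problem

Estimate (5) does not change when the lattice is refined. It therefore passes to continuous variables, with no assumption of differentiability or strong convexity.

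**Corollary 16.** *Let $B\subseteq\mathbb R^n$ be the base polytope of an integer-valued submodular function, and let $f=\sum_if_i$ with strictly convex functions $f_i:\mathbb R\to\mathbb R$. Let $x^*$ minimize $f$ on $B$, and let any two variables lie in a common block. If Algorithm BCD is applied to $B$ with real variables, in any order, then the solution $x$ after $128\,n^6N\tau$ rounds satisfies*

$$\|x-x^*\|\le4n\,2^{-\tau}\|x^{(0)}-x^*\|\qquad\text{for every integer }\tau\ge0.$$

*Proof.* For $h\in\mathbb N$ let $\mathfrak X_h:=B\cap\frac1h\mathbb Z^n$, which is a scaled jump system. The intersection of an integral base polytope with an integer box is integral [Fuj05]. Hence every point of $B$ has distance at most $n/h$ from $\mathfrak X_h$.

Choose points $x_h^{(0)}\in\mathfrak X_h$ converging to $x^{(0)}$, and run the discrete algorithm on $\mathfrak X_h$ with the given order. We show by induction on $t$ that $x_h^{(t)}$ converges to $x^{(t)}$ as $h\to\infty$.

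Let $I$ be the next block, and choose points $y_h\in\mathfrak X_h$ converging to $x^{(t+1)}$. Outside $I$, the difference between $y_h$ and $x_h^{(t)}$ tends to zero. Walk from $y_h$ towards $x_h^{(t)}$ with the target that equals $y_h$ on $I$ and $x_h^{(t)}$ elsewhere. By Lemma 2, this gives feasible points of the discrete subproblems that still converge to $x^{(t+1)}$. Since $f$ is continuous, every accumulation point of $(x_h^{(t+1)})_h$ is optimal for the continuous subproblem. By strict convexity it equals $x^{(t+1)}$. As $B$ is compact, the induction is complete.

For the same reasons, any choice of minimizers of $f$ on the sets $\mathfrak X_h$ converges to $x^*$. Now let $h\to\infty$ in (5). □

## 6 Application to multi-stage problems with a shared resource

Jäger and Schöbel [JS18, Theorem 22] consider programs with a linear objective whose stages are linked by a single constraint. With the stages as blocks, they show that blockwise optimal solutions are weakly Pareto optimal. Under a convexity assumption, pairs of stages give global optimality in a number of rounds that does not depend on the numbers of variables in the stages.

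Let $q\ge2$ and consider

$$(MP)\qquad\min\Big\{\sum_{j=1}^qF_j(y_j):\ \sum_{j=1}^qa_j^\top y_j\le b,\ \ y_j\in Y_j\text{ for all }j\Big\}$$

with finite sets $Y_j\subseteq\mathbb Z^{n_j}$, integer data $a_j$ and $b$, and arbitrary functions $F_j$. The *value function* of stage $j$ is

$$\varphi_j(s):=\min\{F_j(y):y\in Y_j,\ a_j^\top y=s\}.$$

**Corollary 17.** *Suppose that each $\varphi_j$ is defined on an interval of integers and is convex there. Let $U\ge1$ bound the sum of the lengths of these intervals. Take all unions of two stages as blocks, and break ties by the smallest $\ell_1$-change of the resource vector $z=(a_j^\top y_j)_{j=1}^q$. Then, in any order, blockwise coordinate descent reaches an optimal solution of $(MP)$ within $128\,q^8\lceil\log_2(U+1)\rceil$ rounds.*

*Proof.* The feasible resource vectors are the integer points of a box that satisfy $\sum_jz_j\le b$, and these form a jump system. The resource vectors of the iterates follow Algorithm BCD for the objective $\sum_j\varphi_j(z_j)$ and the cover $\mathfrak J_2$, which has size $q(q-1)$. After the first round, $F_j(y_j)=\varphi_j(z_j)$ holds for every stage. Theorem 9 gives the claim. □

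The assumption holds, for example, if each stage is a minimum cost flow problem with integer capacities and $z_j$ is its flow value. This covers vehicle scheduling in separate regions, each modelled as a network flow, that draw on a common fleet.

## 7 Conclusion and further research

For separable convex functions on finite jump systems, blockwise coordinate descent with all pairs covered and ties broken towards the current solution needs only polynomially many rounds. It requires neither scaling nor a rule for selecting blocks. Among equation systems with a fixed set of columns and exact covers $\mathfrak J_k$, this independence of the order ends as soon as the columns are dependent up to sign. It also fails for M-convex objectives that couple only disjoint pairs of variables.

Our lower bounds use orders adapted to the instance. We do not know whether the lexicographic order, or a random order that is drawn once and then repeated, is polynomial for M-convex functions or for the classes $\mathcal P(A)$. It also remains to determine the correct power of $n$ in Theorem 9, and whether the number of rounds can be bounded polynomially without reference to the size of the cover.
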